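# Sparsity in Black-Box Nonsmooth Convex Optimization: Subpolynomially Many Subgradients for Trees and a Polynomial Lower Bound for Polylogarithmic Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-scale nonsmooth solvers are often designed for sparse objectives, although they see only subgradients of the whole function. We study how far a known sparsity pattern can reduce the number of these evaluations for a convex function on $[0,1]^n$ with subgradient components bounded by one. Suppose first that the sparsity graph is a forest, as it is for chained functions $\sum_i f_i(x_i,x_{i+1})$. Then a randomized nested bundle method reaches expected error $\varepsilon$ with $n^{2/J}\log^{O(J)}(4n/\varepsilon)$ subgradients, for every integer $J\ge1$. This is $n^{o(1)}$ whenever $\log(1/\varepsilon)\le n^{o(1)}$. The method has no access to the individual terms, and they need not be convex. In contrast, for every $\eta>0$ and large $n$, any randomized method needs $n^{1/3-\eta}$ evaluations to reach error $n^{-2}$ on convex functions of bandwidth $O(\log^{2+2/\eta}n)$. Thus no bound polynomial in the bandwidth and $\log(n/\varepsilon)$ is possible.

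**Keywords:** Nondifferentiable optimization; sparse problems; bundle methods; oracle complexity

**AMS Subject Classification:** 65K05; 90C06; 90C25; 90C60

## 1. Introduction

Methods for nonsmooth optimization (NSO) usually treat the objective as a black box that returns one subgradient at each trial point. Large problems tend to be sparse, and one would like this to make them cheaper to solve.

We consider the problem

$$\begin{cases}\text{minimize} & f(\boldsymbol x)\\ \text{subject to} & \boldsymbol x\in[0,1]^n,\end{cases}\tag{P}$$

where $f$ is convex and scaled so that its subgradients have components in $[-1,1]$. We know which variables interact, but we cannot evaluate the terms of $f$ separately.

The *diagonal bundle method* [12] was developed for sparse NSO. Karmitsa, Gaudioso and Joki [13] extended it with separate convex and concave metrics and tested it with up to a million variables. Their tables raise a question. Problem 3 of their test set [9] is a convex chain $\sum_i f_i(x_i,x_{i+1})$. At their relative tolerance, the best reported number of evaluations for it stays between 144 and 367 while $n$ grows from $10^3$ to $10^6$. Can sparsity *guarantee* a number of evaluations almost independent of $n$, even at high accuracy?

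The existing theory does not answer this. A quadratic of bandwidth $b$ is determined by $O(b)$ gradients [2], but this has no direct nonsmooth counterpart. Cutting plane methods need $O(n\log(n/\varepsilon))$ subgradients, and without structure the linear dependence on $n$ is unavoidable [18]. Dong et al. [5] minimize sparse sums with a nearly linear number of evaluations of single terms. However, they require convex terms with separate oracles and choose the evaluations sequentially, so their bound gives no sublinear number of evaluations of $f$.

Diagonal metrics alone do not help in the worst case, by a classical argument [19]. On $(x_1-1)^2+\sum_i(x_{i+1}-x_i)^2$, the methods of [12, 13] started at the origin change at most one new coordinate per evaluation. Their error is therefore at least $1/n$ until they have made $n$ evaluations.

In this paper, we answer the question positively for chains and trees, and negatively for bands of polylogarithmic width.

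* If the sparsity graph is a forest, a randomized method solves (P) to expected error $\varepsilon\le1$ with
$$\exp\Big(O\big(\sqrt{\log n\,\log\Lambda}+\log\Lambda\big)\Big),\qquad \Lambda=\log_2(4n/\varepsilon),$$
subgradients (Theorem 4.4). This also gives a bound for weakly convex objectives with the same structure (Corollary 4.5).
* For every $\eta>0$ and large $n$, reaching error $n^{-2}$ takes $n^{1/3-\eta}$ evaluations in the worst case over convex functions of bandwidth $O(\log^{2+2/\eta}n)$. This holds for all randomized methods (Theorem 5.3 and Corollary 5.4).

To our knowledge, no sublinear black-box bound at high accuracy was known even for chains, and no polynomial lower bound was known for such narrow bands.

The method uses nested dissection [6] and restricted master problems in the style of [3]. Refining piecewise linear approximations around the current point is familiar from separable programming [10, 15], where the terms are accessible. Our main task is to place the breakpoints without that access. We do so with Bellman residuals, whose telescoping is standard in dynamic programming (see, e.g., [11]).

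The lower bound hides a random sequence that can only be discovered in order, as in [4, 16], behind a "wall" in the spirit of [1]. The hard functions in those papers are dense. The new ingredient is a recursion that keeps errors from accumulating when the sequence is passed along a narrow band.

Our results concern the number of oracle calls. The logarithmic factors in the method are large, and we make no claim about its practical efficiency.

The paper has the following structure. Section 2 collects the background. Section 3 describes the method and Section 4 analyses it. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Notations and Background

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $f^*$ is the optimal value of (P). A *$\tau$-minimizer* is a feasible point whose value is within $\tau$ of the minimum.

At $\boldsymbol x\in[0,1]^n$, the *oracle* returns a vector $\boldsymbol\xi$ such that

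$$\|\boldsymbol\xi\|_\infty\le1\quad\text{and}\quad f(\boldsymbol y)\ge f(\boldsymbol x)+\boldsymbol\xi^\top(\boldsymbol y-\boldsymbol x)\quad\text{for all }\boldsymbol y\in[0,1]^n.\tag{1}$$

Thus $f$ is 1-Lipschitz in each variable and $f-f^*\le n$. In the upper bounds, the choice of $\boldsymbol\xi$ may depend arbitrarily on the past of the computation.

A graph on $\{1,\dots,n\}$ is a *sparsity graph* of $f$ if $f$ is a sum of continuous functions, each depending only on the variables of one clique. The function has *bandwidth* at most $b$ if it has a sparsity graph whose edges $ij$ satisfy $|i-j|\le b$. Any forest can be completed to a tree, so the method is described for trees.

If $\phi$ is convex on $[0,1]$ and $\phi(0)\le c$, then

$$\theta\mapsto(\phi(\theta)-c)/\theta\quad\text{is nondecreasing on }(0,1].\tag{2}$$

The first lemma is the accuracy certificate argument of [17]. It needs no function values, which will let many subproblems share one oracle call.

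**LEMMA 2.1** *Let $X\subset[0,1]^n$ be a known nonempty compact convex set of dimension at most $D\ge1$, and let $0<\tau\le1$. If a convex function has a subgradient oracle with $\|\boldsymbol\xi\|_\infty\le2$, then $O(D\log(2n/\tau))$ subgradients suffice to find a $\tau$-minimizer on $X$.*

*Proof.* Run the centre of gravity method in the affine hull of $X$. A subgradient orthogonal to this hull certifies optimality. Otherwise, each cut removes at least a fraction $1/e$ of the remaining volume [8]. After the stated number of cuts, the remaining fraction is below $\alpha^D$, where $\alpha=\tau/(2n)$.

Hence, for every $\boldsymbol y\in X$, some point of $(1-\alpha)\boldsymbol y+\alpha X$ has been cut off. This gives $\min_i\boldsymbol\xi_i^\top(\boldsymbol x_i-\boldsymbol y)\le2n\alpha=\tau$. By the minimax theorem, there are convex weights $\lambda_i$, determined by the observed data, such that $\sum_i\lambda_i\boldsymbol\xi_i^\top(\boldsymbol x_i-\boldsymbol y)\le\tau$ on $X$. The point $\sum_i\lambda_i\boldsymbol x_i$ is a $\tau$-minimizer. ■

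Convex decompositions of partially separable functions were studied by Griewank and Toint [7]. We need the following version, in the analysis only.

**LEMMA 2.2** *If a convex Lipschitz function $f$ on $[0,1]^n$ has a tree as a sparsity graph, then it is a sum of continuous convex functions, each depending on one variable or on two adjacent variables.*

*Proof.* Root the tree. Suppose first that $f$ is $C^2$, with positive definite Hessian and partial derivatives bounded by $G$. For a leaf $v$ with parent $u$, put $g(t,s)=f(t\boldsymbol e_u+s\boldsymbol e_v)$ and define $a$ by

$$a''(t)=\min_{s\in[0,1]}\big(g_{tt}-g_{ts}^2/g_{ss}\big)(t,s),\qquad a(0)=g(0,0),\qquad a'(0)=g_t(0,0).$$

Then $f_v(t,s)=g(t,s)-a(t)$ is convex, and $f-f_v(x_u,x_v)$ does not depend on $x_v$. The Hessian of this remainder is the Schur complement of $\nabla^2f$ at a minimizing $s$, so it is positive definite. Repeat until only the root remains.

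These terms have uniformly bounded gradients. Indeed, $\partial_tf_v(0,0)=0$ and $\partial_sf_v(0,0)=\partial_vf(\boldsymbol 0)$. Along its own variable, a partial derivative of $f_v$ varies by at most $2G$, because $f_v$ and $f-f_v$ are both convex. Along the other variable it also varies by at most $2G$, because no other term contains both variables.

For general $f$, apply this to $\mathbb E f((1-\delta)\boldsymbol x+\delta\boldsymbol Z)+\delta\|\boldsymbol x\|^2$, where $\boldsymbol Z$ has a smooth density with compact support in the open cube. Then let $\delta\downarrow0$ and use the Arzelà–Ascoli theorem. ■

The last lemma is a standard separator construction.

**LEMMA 2.3** *Let $B>1$. A rooted tree with $n$ vertices has a set $S$ of at most $2B$ vertices, including the root, with the following property. Each component left after deleting $S$ has at most $n/B$ vertices, one neighbour in $S$ above it, and at most one below it.*

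*Proof.* Repeatedly select a lowest vertex whose remaining subtree has more than $n/B$ vertices, and delete that subtree. Fewer than $B$ vertices are selected. Add their lowest common ancestors and the root. A component with two lower neighbours would contain their lowest common ancestor, which lies in $S$. ■

## 3. Nested Bundle Method

The method keeps a few separator variables free. The remaining variables form blocks, and each block is restricted to the convex hull of a small bundle of vectors. The restricted problem has low dimension, so Lemma 2.1 solves it cheaply. Null steps enrich the bundles by solving smaller problems recursively. We describe these components first and then state the algorithm.

***Blocks.*** Take $S$ from Lemma 2.3. For $v\in S$, let $u=u(v)$ be its nearest proper ancestor in $S$, and call $v$ a *child* of $u$. For the root, $u$ is an artificial variable on which nothing depends.

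Attach each component outside $S$ to its lower neighbour if it has one, and otherwise to its upper neighbour. Let $I_v$ be the union of the components attached to $v$. Grouping the terms of Lemma 2.2 gives

$$f(\boldsymbol x)=\sum_{v\in S}\varphi_v(x_{u(v)},\boldsymbol x_{I_v},x_v)$$

with convex functions $\varphi_v$. The method never evaluates them.

***Bundles and Models.*** Each block has a finite nonempty bundle $P_v\subset[0,1]^{I_v}$. Put

$$X=\{\boldsymbol x\in[0,1]^n\mid \boldsymbol x_{I_v}\in\operatorname{conv}P_v\text{ for all }v\in S\},$$

$$F_v(t,s)=\min_{\boldsymbol p\in[0,1]^{I_v}}\varphi_v(t,\boldsymbol p,s),\qquad \bar F_v(t,s)=\min_{\boldsymbol p\in\operatorname{conv}P_v}\varphi_v(t,\boldsymbol p,s).$$

Both functions are convex and $F_v\le\bar F_v$. For $\boldsymbol y\in[0,1]^S$, write $F_v(\boldsymbol y)=F_v(y_{u(v)},y_v)$ and $F=\sum_vF_v$, and similarly for $\bar F$. Then $\min F=f^*$ and $\min\bar F=\min_Xf$.

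***Lines and Nodes.*** Fix an integer $\ell$ and set $\tau=2^{-\ell}$ and $\beta=2^{-1/\ell}$. Given a centre $\boldsymbol z\in[0,1]^S$ and a shift $\omega\in[0,1)$, the *lines* of block $v$ are the values

$$t=z_{u(v)}+o,\qquad o\in\{0\}\cup\{\pm\beta^{i+\omega}\mid 0\le i<\ell(\ell+1)\},\tag{3}$$

clipped to $[0,1]$. For each line $t$ and each slope $\sigma\in\Sigma=\{0\}\cup\{\pm2^{-i}\mid0\le i\le\ell\}$, use Lemma 2.1 to find a $\tau$-minimizer of

$$\begin{cases}\text{minimize}& f(\boldsymbol x)-\sigma x_v\\ \text{subject to}&\boldsymbol x\in X,\quad x_{u(v)}=t.\end{cases}\tag{4}$$

Let $s_\sigma$ be its coordinate $x_v$. The numbers $s_\sigma$, together with $0$ and $1$, are the *knots* of the line. Between consecutive knots $s'<s''$ we place the *nodes* $s'+\lambda(s''-s')$, where

$$\lambda\in\Gamma=\{0,1\}\cup\big\{\tfrac12(\tfrac56)^i,\ 1-\tfrac12(\tfrac56)^i\ \big|\ 0\le i\le4\ell\big\}.$$

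A block has at most $N=(2\ell^2+2\ell+1)(2\ell+4)(8\ell+4)=O(\ell^4)$ pairs $(t,s)$ of a line and a node.

***Probing.*** To *probe* block $v$ at $(t,s)$, fix $x_{u(v)}=t$ and $x_v=s$. Then minimize $f$ over each component of $I_v$ by a recursive call, and append the resulting vector $\boldsymbol p$ to $P_v$. The *error* of the probe is $\varphi_v(t,\boldsymbol p,s)-F_v(t,s)$, which is the sum of the errors of these calls.

Once the separators are fixed, $f$ is a sum of functions of the separate components. The restriction of one subgradient of $f$ to a component satisfies (1) for that component's problem. Hence all the recursive calls can share their oracle calls.

Different blocks can also be probed together. Fix an offset $o$ in (3) and a parity of depth in the tree formed by $S$. Give each separator $v$ of that parity its next node, and give the other separators their values from (3). This is consistent because siblings have the same lines. Thus $2N$ batches of simultaneous recursive calls probe all the pairs of all the blocks.

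**ALGORITHM 3.1**

**Data:** A tree that is a sparsity graph of $f$, a parameter $B>1$, and a tolerance $\varepsilon\in(0,1]$. Set $\ell=\lceil\log_2(20n/\varepsilon)\rceil$.

**Step 0:** (*Initialization*) If $n=1$, return a $\tau$-minimizer from Lemma 2.1. Otherwise, construct the blocks and set $\boldsymbol x=\boldsymbol0$ and $P_v=\{\boldsymbol0\}$ for all $v\in S$.

**Step 1:** (*Centre*) Set $\boldsymbol z=\boldsymbol x_S$.

**Step 2:** (*Null Steps*) Repeat the following $\ell$ times.

* **Step 2a:** Draw a fresh $\omega$ uniformly from $[0,1)$ and form the lines (3).
* **Step 2b:** Compute the nodes of all the lines, using the current set $X$.
* **Step 2c:** Probe every block at all its pairs $(t,s)$. The recursive calls use the same $B$ and the tolerance $\tau/N$.

**Step 3:** (*Serious Step*) Replace $\boldsymbol x$ by a $\tau$-minimizer of $f$ on $X$, using Lemma 2.1.

**Step 4:** (*Stopping Criterion*) If $2\ell$ serious steps have been made, return $\boldsymbol x$. Otherwise, go to Step 1.

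## 4. Convergence and Complexity

The analysis of Algorithm 3.1 uses one assumption.

**ASSUMPTION 1** The function $f$ is convex on $[0,1]^n$, has an oracle satisfying (1), and has a known forest as a sparsity graph.

We begin with a univariate interpolation estimate (Lemma 4.1). It shows that a null step improves the model on the chosen lines (Lemma 4.2). The random shift lets us add these improvements over the blocks, which gives linear convergence (Lemma 4.3). Theorem 4.4 then counts the oracle calls.

**LEMMA 4.1** *Let $R\le A$ be convex 1-Lipschitz functions on $[0,1]$ with $A\ge0$. For $\sigma\in\Sigma$, let $s_\sigma$ be a $\tau$-minimizer of $A(s)-\sigma s$, and form the knots and nodes as in Section 3. Then the piecewise linear interpolant $\hat R$ of $R$ at the nodes satisfies*

$$\hat R-R\le\tfrac16(2A-R)+2\tau.$$

*Proof.* Let $\hat A$ interpolate $A$ at the knots. It is convex and 1-Lipschitz. Fix $s$, and let $p\in[-1,1]$ be a slope of $\hat A$ at $s$. For every $\sigma\in\Sigma$,

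$$\hat A(s)\le A(s_\sigma)+p(s-s_\sigma)\qquad\text{and}\qquad\sigma(s-s_\sigma)\le A(s)+\tau-A(s_\sigma).$$

If $|p|<\tau$, take $\sigma=0$. Otherwise, take $\sigma$ with $1\le p/\sigma\le2$. Since $A\ge0$, both cases give

$$\hat A(s)\le2A(s)+2\tau.\tag{5}$$

Between consecutive knots, $g=\hat A-R$ is concave and nonnegative. Parametrize this interval by $\lambda\in[0,1]$, and let $\lambda'\le\lambda\le\lambda''$ with $\lambda',\lambda''$ consecutive in $\Gamma$. If $0<\lambda'$ and $\lambda''<1$, then

$$g(\lambda')\ge\frac{\lambda'}{\lambda}g(\lambda)\ge\tfrac56g(\lambda),\qquad g(\lambda'')\ge\frac{1-\lambda''}{1-\lambda}g(\lambda)\ge\tfrac56g(\lambda).$$

Hence $\hat R-R\le g/6$ there. The two end cells have length at most $\tau/2$, so $\hat R-R\le\tau$ on them. Combining these bounds with (5) proves the claim. ■

For the bundles at the beginning of a null step, define from the leaves upwards

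$$W_v(s)=\sum_{v'\text{ child of }v}V_{v'}(s),\qquad V_v(t)=\min_{s\in[0,1]}\{\bar F_v(t,s)+W_v(s)\}.$$

All these functions are convex. The *Bellman residuals*

$$A_v(t,s)=\bar F_v(t,s)+W_v(s)-V_v(t)$$

are nonnegative and convex in $s$, although they need not be jointly convex. Their sum telescopes:

$$\sum_{v\in S}A_v(\boldsymbol y)=\bar F(\boldsymbol y)-\min\bar F\le\bar F(\boldsymbol y)-f^*.\tag{6}$$

**LEMMA 4.2** *Let $\bar F_v$ and $\bar F_v^+$ be the models before and after a null step, and let $\zeta_v$ be the sum of the errors of the probes of block $v$ in that step. Then, at every $(t,s)$ with $t$ a line of block $v$ and $s\in[0,1]$,*

$$\bar F_v^+\le\tfrac56F_v+\tfrac16\bar F_v+\tfrac16A_v+2\tau+\zeta_v.\tag{7}$$

*Proof.* Fix $t$ and put $A=A_v(t,\cdot)$ and $R=F_v(t,\cdot)+W_v-V_v(t)$. These functions are convex and $R\le A$.

Up to an additive constant, $A(s)$ is the minimum of $f$ over the points of $X$ with $x_{u(v)}=t$ and $x_v=s$. Hence $A$ is 1-Lipschitz, and (4) yields $\tau$-minimizers of $A(s)-\sigma s$. The function $R$ has the same description with $\operatorname{conv}P_v$ replaced by the whole cube, so it is also 1-Lipschitz. Thus Lemma 4.1 applies.

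Let $\hat F_v$ interpolate $F_v(t,\cdot)$ at the nodes. Since $W_v$ is convex, its interpolation error is nonnegative. Therefore

$$\hat F_v-F_v\le\hat R-R\le\tfrac16(A_v+\bar F_v-F_v)+2\tau.$$

Finally, $\bar F_v^+(t,\cdot)$ is convex and is at most $F_v+\zeta_v$ at the nodes. So it is at most $\hat F_v+\zeta_v$ everywhere. ■

**LEMMA 4.3** *Suppose that every recursive call has expected error at most $\tau/N$, conditionally on the past. Let $\boldsymbol x$ be the point at Step 1 and $\boldsymbol x^+$ the point after the next serious step. Then, conditionally on the state at Step 1,*

$$\mathbb E f(\boldsymbol x^+)-f^*\le\tfrac58(f(\boldsymbol x)-f^*)+7n\tau.$$

*Proof.* Let $\bar F_v^r$ be the model after $r$ of the null steps. Put

$$c_v=\bar F^0_v(\boldsymbol z),\qquad c=\sum_vc_v,\qquad\Delta=c-f^*.$$

Since $\boldsymbol x\in X$, we have $0\le\Delta\le f(\boldsymbol x)-f^*$. The bundles only grow, so $F_v(\boldsymbol z)\le\bar F_v^r(\boldsymbol z)\le c_v$ for all $r$.

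Let $\boldsymbol y^*$ minimize $F$. Obtain $\boldsymbol d$ from $\boldsymbol y^*-\boldsymbol z$ by setting to zero every component of absolute value below $\tau$. The artificial component is also zero. Then $F(\boldsymbol z+\boldsymbol d)\le f^*+n\tau$. We follow the quantities

$$H_r=\frac{\bar F^r(\boldsymbol z+\beta^r\boldsymbol d)-c}{\beta^r},\qquad 0\le r\le\ell.$$

Fix $r<\ell$ and condition on the first $r$ null steps. For $\theta\in(\beta^{r+1},\beta^r]\subset(\frac12,1]$, define

$$\Psi_v(\theta)=\frac1\theta\Big[\big(\tfrac56F_v+\tfrac16\bar F_v^r+\tfrac16A_v\big)(\boldsymbol z+\theta\boldsymbol d)-c_v+2\tau\Big].$$

These functions do not depend on the next shift $\omega$. By (6) and (2), for every such $\theta$,

$$\begin{aligned}\sum_v\Psi_v(\theta)&\le\frac56\cdot\frac{F(\boldsymbol z+\theta\boldsymbol d)-c}{\theta}+\frac13\cdot\frac{\bar F^r(\boldsymbol z+\theta\boldsymbol d)-c}{\theta}+\frac{\Delta/6+2n\tau}{\theta}\\&\le\tfrac56(n\tau-\Delta)+\tfrac13H_r+\tfrac13\Delta+4n\tau\\&\le\tfrac13H_r-\tfrac12\Delta+5n\tau.\end{aligned}\tag{8}$$

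Consider a block $v$ and write $u=u(v)$. If $d_u\ne0$, there is exactly one $\theta_v\in(\beta^{r+1},\beta^r]$ such that $\theta_v|d_u|=\beta^{i+\omega}$ for an integer $i$. Since $\tau\le|d_u|\le1$, this $i$ is in the range allowed in (3). If $d_u=0$, put $\theta_v=\beta^{r+\omega}$. In both cases $z_u+\theta_vd_u$ is a line of block $v$. Thus (2) and (7) give

$$H_{r+1}\le\sum_v\frac{\bar F_v^{r+1}(\boldsymbol z+\theta_v\boldsymbol d)-c_v}{\theta_v}\le\sum_v\big(\Psi_v(\theta_v)+2\zeta_v\big).$$

The numbers $\theta_v$ differ from block to block, but each $\log_\beta\theta_v$ is uniform on $[r,r+1)$. By linearity of expectation, $\mathbb E\sum_v\Psi_v(\theta_v)$ therefore obeys the bound (8).

There are at most $n$ components, and each is solved at most $N$ times in the step. Hence $\mathbb E\sum_v\zeta_v\le n\tau$, and we obtain

$$\mathbb E\big[H_{r+1}+\tfrac34\Delta\big]\le\tfrac13\big(H_r+\tfrac34\Delta\big)+7n\tau.$$

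Initially $H_0+\frac34\Delta\le\bar F^0(\boldsymbol z+\boldsymbol d)-f^*\le n$. Consequently,

$$\mathbb EH_\ell+\tfrac34\Delta\le3^{-\ell}n+\tfrac{21}2n\tau\le12n\tau.$$

Since $\beta^\ell=\frac12$, Step 3 gives

$$f(\boldsymbol x^+)-f^*\le\bar F^\ell(\boldsymbol z+\tfrac12\boldsymbol d)-f^*+\tau=\Delta+\tfrac12H_\ell+\tau.$$

Taking expectations completes the proof. ■

**THEOREM 4.4** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $0<\varepsilon\le1$, and put $\Lambda=\log_2(4n/\varepsilon)$. For every integer $J\ge1$, Algorithm 3.1 with a suitable $B$ returns a point with $\mathbb Ef(\boldsymbol x)-f^*\le\varepsilon$ and always makes at most*

$$n^{2/J}\Lambda^{CJ}$$

*oracle calls. In particular, $\exp\big(O(\sqrt{\log n\log\Lambda}+\log\Lambda)\big)$ calls suffice.*

*Proof.* We prove the error bound by induction on $n$. The case $n=1$ is Lemma 2.1. For $n>1$, the components are smaller problems satisfying Assumption 1, so Lemma 4.3 applies. After $2\ell$ serious steps, the expected error is at most

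$$(\tfrac58)^{2\ell}n+\tfrac83\cdot7n\tau\le20n\tau\le\varepsilon.$$

For the count, we may assume $n\ge2$ and $J\le\lceil\log_2n\rceil$. Larger $J$ follow by increasing $C$. Take $B=n^{1/J}$, so that the recursion has depth at most $J$. A recursive call increases $\ell$ by at most $\log_2n+O(\log\ell)$. Hence all values of $\ell$ are at most some $\bar\ell=O(\Lambda^2)$.

One run makes $2\ell^2$ null steps and therefore $O(\bar\ell^6)$ batches of recursive calls. The set $X$ always has dimension $O(B\bar\ell^6)$. Steps 2b and 3 invoke Lemma 2.1 a total of $O(B\bar\ell^5)$ times, with $O(B\bar\ell^7)$ oracle calls each.

Let $Q_j$ bound the number of oracle calls of a run with $j$ levels of recursion remaining. The calls in a batch share the oracle, so

$$Q_0=O(\bar\ell),\qquad Q_j\le O(\bar\ell^6)\,Q_{j-1}+O(B^2\bar\ell^{12}).$$

This gives $Q_J\le B^2\Lambda^{CJ}$. For the last claim, take $J=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$. ■

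Adding a diagonal quadratic does not change the sparsity graph. The usual proximal point argument therefore covers nonconvex functions of bounded concavity.

**COROLLARY 4.5** *Let $f$ have a known forest as a sparsity graph, and let $f+\frac\rho2\|\cdot\|^2$ be convex on $[0,1]^n$ for a known $\rho>0$. Suppose the oracle returns $\boldsymbol\xi$ with $\|\boldsymbol\xi\|_\infty\le1$ such that $\boldsymbol\xi+\rho\boldsymbol x$ is a subgradient of this convex function. Let $\hat{\boldsymbol x}$ denote the minimizer of $f+\rho\|\cdot-\boldsymbol x\|^2$ on the cube.*

*Given $\delta,\Delta>0$ and $\boldsymbol x_1$ with $f(\boldsymbol x_1)-\min f\le\Delta$, a point with $\mathbb E\|2\rho(\boldsymbol x-\hat{\boldsymbol x})\|^2\le\delta^2$ can be found by $K=\lceil16\rho\Delta/\delta^2\rceil$ runs of Algorithm 3.1 with $\varepsilon=\min\{1,\delta^2/(16\rho(1+2\rho))\}$.*

*Proof.* Obtain $\boldsymbol x_{k+1}$ by applying the algorithm to $(f+\rho\|\cdot-\boldsymbol x_k\|^2)/(1+2\rho)$. By strong convexity, conditionally on the past,

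$$\mathbb Ef(\boldsymbol x_{k+1})\le f(\boldsymbol x_k)-\tfrac\rho2\|\boldsymbol x_k-\hat{\boldsymbol x}_k\|^2+\frac{\delta^2}{16\rho}.$$

Sum over $k\le K$ and return a uniformly chosen $\boldsymbol x_k$. ■

For comparison, unstructured weakly convex problems in high dimension require order $\delta^{-4}$ evaluations [14].

## 5. Lower Bound for Banded Problems

In this section the oracle may return $f(\boldsymbol x)$ and the whole subdifferential $\partial f(\boldsymbol x)$. The notation is independent of Sections 3 and 4.

Fix integers $n\ge3$, $L\ge2$ and $d\ge1$, and put

$$q=12L,\qquad w=\lceil9q\ln n\rceil,\qquad m=qw.$$

We assume that

$$2d(Lm)^d\le n.\tag{9}$$

Further, let $T=L^d$, $\gamma=1/n$, $\kappa=(1+1/L)^L\in[2,3)$ and $\delta=1/(\kappa L)$. Note that $4/q\le\delta\le1/L$.

***Pointers and Ports.*** A *pointer* $a$ is a set of cells of a $w\times q$ array containing one cell from each row. Fix a pointer $a_0$, and let $a_1,\dots,a_T$ be independent uniformly random pointers.

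A *port* is an array of variables $\boldsymbol x\in[0,1]^{w\times q}$. Let $r(\boldsymbol x)$ be its largest row sum. For a scalar $h\in[0,1]$, called the *cap*, define

$$c_a(\boldsymbol x)=\frac1w\sum_{i\in a}x_i,\qquad \psi(\boldsymbol x,h)=\max\{0,r(\boldsymbol x)-h\},$$

$$g_{a,a'}(\boldsymbol x,h,\boldsymbol y)=(1+\delta)c_a(\boldsymbol x)-\delta h-c_{a'}(\boldsymbol y)-\gamma.$$

We call $\boldsymbol x$ the *source* of the piece $g_{a,a'}$.

The term $\max\{\psi,g_{a,a'}\}$ forces $\boldsymbol y$ to represent $a'$ when $\boldsymbol x$ represents $a$. It reveals nothing when $\boldsymbol x$ is unrelated to $a$. However, it multiplies the error $h-c_a(\boldsymbol x)$ by $1+\delta$, so a long sequence of such terms would be hard only at exponentially high accuracy. We avoid this by nesting short sequences. Each inner sequence takes its cap from an outer port, so that it inherits only a fraction $\delta$ of the outer error.

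***Chains.*** A *chain* of height $k\ge1$, starting time $t$ and cap $h$ has ports $\boldsymbol x^0,\dots,\boldsymbol x^L$. The *time* of $\boldsymbol x^j$ is $t_j=t+jL^{k-1}$. For each $j=1,\dots,L$, write $\boldsymbol x=\boldsymbol x^{j-1}$, $\boldsymbol y=\boldsymbol x^j$, $a=a_{t_{j-1}}$ and $a'=a_{t_j}$, and include the following.

* If $k=1$, include the term $\max\{\psi(\boldsymbol x,h),\,g_{a,a'}(\boldsymbol x,h,\boldsymbol y)\}$.
* If $k>1$, include for each of the $m$ cells $i$ a new chain of height $k-1$, starting time $t_{j-1}$ and cap $x_i$. Let $\boldsymbol u^i$ and $\boldsymbol v^i$ be its first and last ports. Include also the *exit term* $\max\{0,\max_{i'}(v^i_{i'}-y_{i'})\}$ and the *entry term*
$$\begin{cases}\max\{\psi(\boldsymbol x,h),\,g_{a,a}(\boldsymbol x,h,\boldsymbol u^i)\},&i\in a,\\ \psi(\boldsymbol x,h),&i\notin a.\end{cases}$$
In both cases, the entry term is regarded as a function of $(\boldsymbol x,h,\boldsymbol u^i)$.

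The whole construction is one chain of height $d$, starting time $0$ and constant cap $1$. Denote its first and last ports by $\boldsymbol x^{\rm in}$ and $\boldsymbol x^{\rm out}$, and add the terms $1-c_{a_0}(\boldsymbol x^{\rm in})$ and $\psi(\boldsymbol x^{\rm out},1)$.

Every term is convex and is nonnegative on the cube. Its subgradient components lie in $[-1,1]$, and it is $(q+1)$-Lipschitz in the maximum norm.

**LEMMA 5.1** *There is a point of the cube at which all the terms vanish. At any point of the cube where all the terms are at most $\gamma$, we have $c_{a_T}(\boldsymbol x^{\rm out})\ge\frac12$ and $r(\boldsymbol x^{\rm out})\le2$.*

*Proof.* In a chain with cap $1$, set each port of time $t$ to the indicator of $a_t$. In a chain with cap $0$, set all the ports to zero. Applied from the top down, this rule makes every term vanish.

Now suppose that all the terms are at most $\gamma$. For a port of time $t$ in a chain with cap $h$, put $e(\boldsymbol x)=h-c_{a_t}(\boldsymbol x)$. We show by induction that every chain of height $k$ satisfies

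$$e(\boldsymbol x^L)\le\kappa\,e(\boldsymbol x^0)+(6L)^k\gamma.\tag{10}$$

Since $\sum_{j<L}(1+1/L)^j\le2L$, it is enough to prove for consecutive ports $\boldsymbol x,\boldsymbol y$ that

$$e(\boldsymbol y)\le(1+1/L)\,e(\boldsymbol x)+3(6L)^{k-1}\gamma.\tag{11}$$

For $k=1$, the bound $g_{a,a'}\le\gamma$ gives $e(\boldsymbol y)\le(1+\delta)e(\boldsymbol x)+2\gamma$, and $\psi\le\gamma$ gives $e(\boldsymbol x)\ge-\gamma$. These imply (11).

For $k>1$, put $c=c_a(\boldsymbol x)$. Since $c$ is an average, some $i\in a$ has $x_i\le c$. The entry term of this cell gives

$$e(\boldsymbol u^i)=x_i-c_a(\boldsymbol u^i)\le(x_i-c)+\delta e(\boldsymbol x)+2\gamma.$$

Its exit term and the induction hypothesis then give

$$\begin{aligned}c_{a'}(\boldsymbol y)&\ge x_i-e(\boldsymbol v^i)-\gamma\\&\ge c+(\kappa-1)(c-x_i)-\kappa\delta\,e(\boldsymbol x)-\big((6L)^{k-1}+7\big)\gamma\\&\ge c-e(\boldsymbol x)/L-3(6L)^{k-1}\gamma.\end{aligned}$$

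This is (11).

Finally, $e(\boldsymbol x^{\rm in})\le\gamma$. By (10) and (9), we get $e(\boldsymbol x^{\rm out})\le(3+(6L)^d)/n\le\frac12$. The bound on $r(\boldsymbol x^{\rm out})$ follows from the term $\psi(\boldsymbol x^{\rm out},1)$. ■

***Banded Form.*** Choose an index $j$ in the top chain, then one of the $m$ chains between its ports $\boldsymbol x^{j-1}$ and $\boldsymbol x^j$, then an index in that chain, and so on down to height one. The *bag* of these choices consists of the two ports selected at each height.

There are $L^dm^{d-1}$ bags with $2dm$ variables each. In lexicographic order, the bags containing any given port are consecutive. The variables of each term, including its cap, lie in a common bag. Assign the term to the first such bag. This assignment does not depend on the pointers, and each bag receives at most $2d+1$ terms.

Give every bag its own copies of its variables, and evaluate each term on the copies in its bag. Let $\tilde f$ be the sum of all the terms and of the absolute differences between consecutive copies of each variable. Put

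$$f=\tilde f/(2d+3).$$

By (9), there are at most $n$ variables. We order them bag by bag and add unused variables to reach $n$.

**LEMMA 5.2** *The function $f$ is convex on $\mathbb R^n$, has bandwidth less than $4dm$, and has subgradient components in $[-1,1]$. Its minimum on the cube is zero. At any point of the cube with $f\le n^{-2}$, the first copy of $\boldsymbol x^{\rm out}$ satisfies $c_{a_T}\ge\frac12$ and $r\le2$.*

*Proof.* Each summand is convex and involves at most two consecutive bags. Each variable occurs in at most $2d+3$ summands. Together with Lemma 5.1, this gives the first claims.

If $f\le n^{-2}$, then (9) gives $\tilde f\le(2d+3)n^{-2}\le\gamma/(q+2)$. Any two copies of a variable differ by at most $\tilde f$. Hence every term, evaluated on the first copies, is at most $(q+2)\tilde f\le\gamma$. Now apply Lemma 5.1. ■

**THEOREM 5.3** *Suppose that (9) holds. Consider any randomized method that makes fewer than $L^d$ oracle calls in $[0,1]^n$ and returns a point of the cube. There is a convex function $f$ of bandwidth less than $4dm$, with subgradient components in $[-1,1]$, on which the method returns an $n^{-2}$-minimizer with probability at most $1/n$.*

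*Proof.* By averaging, it suffices to consider a deterministic method and the random function constructed above. We may assume that the method makes exactly $T-1$ calls, and we regard its output as its $T$th point.

Obtain $f^{(k)}$ from $f$ by deleting from the maxima all the pieces $g$ whose source has time at least $k$. Then $f^{(k)}$ depends only on $a_1,\dots,a_k$. Let $\boldsymbol z_1,\dots,\boldsymbol z_T$ be the points that the method produces when its $k$th call is answered from $f^{(k)}$. The point $\boldsymbol z_k$ is independent of $a_k,\dots,a_T$.

Let $\boldsymbol x$ be the value in $\boldsymbol z_k$ of a copy of a port with time $t\ge k$. Conditionally on $\boldsymbol z_k$, the number $c_{a_t}(\boldsymbol x)$ is an average of $w$ independent variables in $[0,r(\boldsymbol x)]$, each with mean at most $r(\boldsymbol x)/q$. By the multiplicative Chernoff bound,

$$c_{a_t}(\boldsymbol x)\le2r(\boldsymbol x)/q\tag{12}$$

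except with probability $e^{-w/(3q)}\le n^{-3}$. There are at most $Tn\le n^2$ choices of $k$ and the copy. Thus all the inequalities (12) hold with probability at least $1-1/n$.

Suppose that they hold. At $\boldsymbol z_k$, every piece deleted in forming $f^{(k)}$ satisfies

$$g\le\frac4q\,r(\boldsymbol x)-\delta h-\gamma\le\delta\big(r(\boldsymbol x)-h\big)-\gamma\le\psi(\boldsymbol x,h)-\gamma.$$

Hence $f=f^{(k)}$ in a neighbourhood of $\boldsymbol z_k$. By induction on $k$, the actual run on $f$ produces the same points $\boldsymbol z_1,\dots,\boldsymbol z_T$.

If the output were an $n^{-2}$-minimizer, Lemma 5.2 and (12) would give $\frac12\le c_{a_T}(\boldsymbol x^{\rm out})\le4/q\le\frac16$. This is a contradiction. ■

**COROLLARY 5.4** *For every $\eta>0$ and all sufficiently large $n$, finding an $n^{-2}$-minimizer of (P) with probability $\frac12$ requires at least $n^{1/3-\eta}$ oracle calls in the worst case over convex functions of bandwidth $O((\ln n)^{2+2/\eta})$. For bandwidth $O(\ln^2n)$, it requires $n^{\Omega(1/\ln\ln n)}$ calls.*

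*Proof.* Take $L=\lceil(\ln n)^{1/\eta}\rceil$ and the largest $d$ satisfying (9). Then $d\le\ln n$ and $m=O(L^2\ln n)$, which gives the bandwidth. Moreover, $(Lm)^d=n^{1-o(1)}$ and $Lm=O(L^{3+\eta})$. Therefore $L^d\ge n^{1/(3+\eta)-o(1)}\ge n^{1/3-\eta}$.

For the second claim, take $L=2$. Then $m=O(\ln n)$, and the largest admissible $d$ is $(1-o(1))\ln n/\ln\ln n$. ■

## 6. Conclusions

We have studied how a known sparsity pattern affects the black-box complexity of convex Lipschitz minimization on a cube. For chains, and for forests of arbitrary degree, a randomized method reaches any inverse polynomial accuracy with $n^{o(1)}$ subgradients. Diagonal bundle methods can need $n$ evaluations on the same class. For bands of polylogarithmic width, every method needs polynomially many evaluations, although polylogarithmically many gradients determine a quadratic with the same pattern.

The results leave three gaps. We do not know whether polylogarithmically many subgradients suffice for chains, whether the subpolynomial bound extends to every fixed bandwidth, or whether the exponent $1/3$ is optimal.
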